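# The Menu Size of Incentive-Compatible Sequential Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Salamat, Sinclair, and Iravani (2026), a planner rations a divisible resource among sequentially arriving agents with private demands. A deterministic incentive-compatible rule is then a menu of quantities. We ask how many quantities the menu needs. The answer depends on whether the overage penalty $\alpha$, the cost of a surplus unit relative to a missing unit, exceeds one.

Suppose that $\alpha>1$ at a nonterminal stage, and that the budget is positive but cannot cover the largest possible future demand. For any horizon and any continuous demand densities that are positive on $(0,1)$, every optimal menu consists of zero and a sequence decreasing to zero. If the current density is also positive at zero, restricting this stage to $K$ quantities loses $e^{-\Theta(K)}$.

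We then determine the worst case over demand distributions for two agents, when the budget keeps the second agent's expected fill rate bounded away from one. The loss from $K$ quantities is $\Theta(1/K)$ for $\alpha<1$ and $\exp(-\Theta(\log^2K/\log\log K))$ for $\alpha>1$.

**Keywords:** sequential fair allocation; menu size; delegation; mechanism design without transfers

## 1. Introduction

A relief organization can let a recipient request any amount up to a limit, or it can offer a few standard pack sizes. Standard sizes are easier to handle, but they seem to come at a cost, since recipients rarely get what they need. When needs are self-reported, they also have an advantage. A recipient who dislikes surplus will often choose the smaller pack, which leaves more for later recipients.

Salamat, Sinclair, and Iravani (2026), henceforth SSI, give a model in which this trade-off can be studied. They show that the deterministic incentive-compatible (IC) rules are exactly those that let the agent choose from a closed set of quantities. With two agents and a small overage penalty, an interval $[0,C]$, called a cap, is optimal. For a large penalty they give a numerical example in which a set with one gap beats every cap. For bounded densities, their discretization shows that $K$ quantities lose $O(K^{-1/2})$. These results leave open the shape of the optimal set when surplus is costly, and how much of that set matters. Our question is:

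<p align="center"><i>How many different quantities must a planner offer in order to ration both fairly and truthfully?</i></p>

### 1.1. Main Contributions

- **Optimal menus are discrete.** Let $\alpha>1$ at a nonterminal stage whose budget is positive and below the largest possible future demand. For any horizon, every optimal menu consists of zero and a sequence decreasing to zero (Theorem 1). In particular, no cap is optimal. The threshold is sharp, because SSI show that a cap is optimal for two agents with uniform demands when $\alpha\le1$.

- **Exponential convergence on each instance.** If in addition the demand density is positive at zero, restricting that stage to $K$ quantities loses $e^{-\Theta(K)}$, with constants that depend on the instance (Theorem 1).

- **The worst case over distributions.** Take two agents, and suppose that the whole budget would give the second an expected fill rate of at most a fixed $\bar v<1$. For $\alpha<1$, a loss of $\epsilon$ requires $\Theta(1/\epsilon)$ quantities in the worst case. For every $\alpha>1$, the necessary and sufficient number is
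$$\exp\Big(\Theta\Big(\sqrt{\log(1/\epsilon)\,\log\log(1/\epsilon)}\Big)\Big)$$
(Theorem 2). This grows more slowly than every power of $1/\epsilon$ and faster than every power of $\log(1/\epsilon)$. No bound on the densities enters the result.

### 1.2. Related Work

**Fair rationing.** Lien et al. (2014), Manshadi et al. (2023), and Gao et al. (2026) study sequential fill-rate objectives with observed demands. Sprumont (1991) and Cachon and Lariviere (1999) study strategic requests that arrive simultaneously. We take the model and the characterization of IC rules from SSI. Their $O(K^{-1/2})$ bound is the only earlier menu-size guarantee that we know for this model. It covers all horizons and comes with an algorithm, whereas our bounds concern the existence of small menus.

**Delegation.** Each stage is a delegation problem in the sense of Holmström (1984); see Melumad and Shibano (1991), Amador and Bagwell (2013), and Kolotilin and Zapechelnyuk (2025). Alonso and Matouschek (2008) determine when a principal with quadratic loss gains by removing intermediate decisions from an agent with symmetric preferences. Our Lemma 2 adapts their comparison to an asymmetric agent and a continuation value that need not be differentiable.

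**Menu size.** Approximation by small menus is well studied when payments are available (Hart and Nisan 2019, Babaioff et al. 2022, Bernasconi et al. 2024). In the low-dimensional pricing problems of Saxena et al. (2018) and Bergemann et al. (2021), the loss decays polynomially in the menu size. We know of no earlier problem with the rate in Theorem 2(b).

## 2. Preliminaries

**Model.** Agents $1,\dots,n$ arrive in order. Their demands $d_i\sim F_i$ are independent, with densities $f_i$ that are continuous on $[0,1]$ and positive on $(0,1)$. An agent with demand $d$ and overage penalty $\alpha>0$ values an allocation $x$ at
$$u(x,d)=\min\{x,d\}-\alpha(x-d)^+=\min\{x,\ (1+\alpha)d-\alpha x\}.$$
The fill rate is $\beta(x,d)=\min\{x/d,1\}$.

**Menus.** A *menu* at budget $B$ is a nonempty closed set $X\subseteq[0,B\wedge1]$. Let $x_X(d)$ be the point of $X$ preferred by demand $d$, with ties broken downward. By Theorem 1 of SSI, these are all the deterministic IC rules, up to ties. The rule $x_X$ is nondecreasing. It switches between adjacent points $a<a'$ at the *cutoff*
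$$\tau(a,a')=(1-\theta)a+\theta a',\qquad \theta:=\frac{\alpha}{1+\alpha}.$$

**Planner's objective.** The final stage has value $V_n(B)=\mathbb E[\beta(B,d_n)]$. At a stage $i<n$ with budget $B$, write $w(a):=V_{i+1}(B-a)$ and $v:=w(0)$. Then
$$J(X):=\mathbb E\big[\min\{\beta(x_X(d_i),d_i),\,w(x_X(d_i))\}\big],\qquad V_i(B):=\sup_XJ(X).$$
We study
$$\mathrm{Loss}_K:=V_i(B)-\sup_{|X|\le K}J(X).$$

All but countably many demands have a unique preferred point in a given menu. So when $w$ is continuous, dominated convergence makes $J$ continuous in the Hausdorff metric. Both suprema are then attained, and $\mathrm{Loss}_K\to0$. Lemma 1 verifies the continuity of $w$.

**Windows and spans.** A *window* is an interval $[p,q]\subseteq(0,B\wedge 1]$ with $p\ge vq$. A *span* of $X$ is a window whose endpoints lie in $X$. Demands in a span choose points in that span, so their fill rates are at least $v$. Hence

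> the points of $X$ inside a span $I$ affect $J$ only through $\int_I w(x_X(d))\,dF_i(d)$.

## 3. Discreteness of Optimal Menus

**Theorem 1.** *Let $i<n$, $\alpha_i>1$, and $0<B<n-i$.*

*(a) Every optimal menu has the form $\{0\}\cup\{a_1,a_2,\dots\}$, where $a_1>a_2>\cdots$ and $a_K\to0$.*

*(b) If $f_i(0)>0$, then $a_K=e^{-\Theta(K)}$ and $\mathrm{Loss}_K=e^{-\Theta(K)}$, with constants that depend on the instance.*

The proof uses two lemmas. The first gives enough regularity of the value functions to do without concavity.

**Lemma 1.** *Let $N_i=n-i+1$. The function $V_i$ is continuous and nondecreasing, with $V_i(0)=0$ and $V_i(N_i)=1$. Its difference quotients are bounded above on compact subsets of $(0,\infty)$, and bounded away from zero on compact subsets of $[0,N_i)$.*

*Proof.* We use backward induction. The function $V_n$ is concave with derivative $\mathbb E[d_n^{-1}\mathbf 1\{d_n>B\}]$, so it has these properties. For $i<n$, reusing a menu at a larger budget gives monotonicity, and the menu $[0,1]$ gives $V_i(N_i)=1$. The bound $V_i\le V_{i+1}$ gives $V_i(0)=0$ and continuity at zero.

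**Step 1: Upper bound.** We show that $V_i(\rho B)\ge V_i(B)-L_i(1-\rho)$ for $\rho\in(0,1]$, where $L_n=1$ and $L_i=L_{i+1}+\max f_i$. For $i=n$ this follows from concavity.

Let $X$ be optimal at $B$. Extend $x=x_X$ to all $d\ge0$, and set $\psi(d)=V_{i+1}(B-x(d))$. At budget $\rho B$, the menu $\rho X$ gives demand $d$ the amount $\rho x(d/\rho)\ge\rho x(d)$. The fill rate falls by at most $1-\rho$, and the continuation value is at least $\psi(d/\rho)-L_{i+1}(1-\rho)$. The function $\psi$ is nonincreasing with values in $[0,1]$, so $\psi(d)-\psi(d/\rho)$ is nonnegative and has integral at most $1-\rho$ over $[0,1]$. This proves the bound, and with it continuity.

**Step 2: Lower bound.** Fix $\delta\in(0,1)$, and let $B+h\le N_i-\delta$ with $0<h\le\delta/8$. Let $X$ be optimal at $B$, and let $C=\max X$. We find a gain of at least $ch$ at budget $B+h$, with $c>0$ independent of $B$ and $h$.

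Suppose $C\le1-\delta/2$, and use the menu $X\cup[C,C+h/2]$. No fill rate or continuation value decreases. For $d\ge1-\delta/4$, both the allocation and the leftover budget rise by $h/2$, and the new fill rate is at most $1-\delta/8$. If the fill rate attains the new minimum, the payoff rises by at least $h/2$. Otherwise the new continuation value is at most $1-\delta/8$. The leftover budget is then bounded away from $N_{i+1}$, and the induction hypothesis gives a gain proportional to $h$.

Suppose $C>1-\delta/2$, and keep $X$. A demand $d\in[C-s,C]$ receives at least $u(C,d)\ge C-(1+\alpha_i)s$. For a small constant $s$, its leftover budget is at most $N_{i+1}-\delta/4$ at both budgets, and its fill rate exceeds $V_{i+1}(N_{i+1}-\delta/4)<1$. Its payoff is therefore the continuation value, which rises in proportion to $h$.

In both cases, the demands that gain have probability bounded away from zero. ∎

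For the rest of this section we assume the hypotheses of Theorem 1 and drop the index $i$ from $\alpha$, $f$, and $F$. By Lemma 1, $0<v<1$ and $w$ is strictly decreasing.

**Lemma 2.** *Let $\rho=\alpha^{1/3}$. Consider a window on which $0<\max f\le\rho\min f$ and the difference quotients of $-w$ lie in $[s_-,s_+]$, with $s_->0$. Every optimal menu has at most $M:=2+\log_\rho(s_+/s_-)$ points in this window.*

*Proof.* Let $X$ be optimal. We may shrink the window to a span $[p,q]$ with $p<q$. For a closed set $Y\subseteq[p,q]$ containing $p$ and $q$, let $J(Y)$ denote the value obtained by replacing $X\cap[p,q]$ with $Y$. Let
$$S(Y)=4\int_p^q\operatorname{dist}(y,Y)\,dy,$$
which is the sum of the squared gap lengths of $Y$.

Take three consecutive points of a finite $Y$, with gap lengths $g_1,g_2$ and corresponding difference quotients $s_1,s_2$. Delete the middle point. An interval of demands of length $\theta g_2$ moves down, each adding $s_1g_1$ to the payoff. An interval of length $(1-\theta)g_1$ moves up, each subtracting $s_2g_2$. If $s_2\le\rho s_1$, then $J$ rises by at least
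$$(1-\theta)(\min f)\,s_-(\alpha-\rho^2)\,g_1g_2=:2\kappa g_1g_2,$$
where $\kappa>0$. Since $S$ rises by $2g_1g_2$, the quantity $J-\kappa S$ does not decrease. Such a triple exists whenever $|Y|>M$.

Apply these deletions to finite subsets that converge to $X\cap[p,q]$, and pass to a subsequence. We obtain $Y\subseteq X\cap[p,q]$ with $|Y|\le M$ and
$$J(Y)-J(X)\ge\kappa\big(S(Y)-S(X\cap[p,q])\big).$$
The right side is positive unless $Y=X\cap[p,q]$, so optimality forces this equality. ∎

*Proof of Theorem 1.* Let $X$ be optimal.

**Step 1: There is no positive accumulation point.** Lemmas 1 and 2 exclude accumulation in $(0,B\wedge1)$. We have $w(B\wedge1)<B\wedge1$. If $X$ accumulated at $B\wedge1$, it would therefore contain some $a<\max X$ with $w(a)\le a$. Delete all points above $a$. Every demand above $a$ now yields $w(a)$. This is a weak improvement for all of them, and a strict one for demands near $\max X$, which is a contradiction.

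**Step 2: Long gaps near zero are costly.** Fix a small $s_0>0$. Suppose a menu $Y$ misses $(s/R,s)$, where $s\le s_0$ and $R>1$. There are three cases.

- If $Y\subseteq[0,s/R]$, then $J(Y)\le\mathbb E[\beta(s_0,d)]\le V_i(B)/2$.
- If $\min Y\ge s$, then adding $[0,\min Y]$ gains at least $F(s/2)\,(w(s/2)-w(s))$.
- Otherwise $Y$ has a gap $(a,a')$ with $a\le s/R$ and $a'\ge s$, and we fill it. Payoffs above the cutoff $\tau$ improve. For small $s_0$ we have $\theta s\le\tau\le(1+\theta)B/2$. For $d\in(a,\tau)$, the payoff therefore changes from at most $a/d$ to at least $w_0:=w((1+\theta)B/2)>0$. The net gain is at least $\tfrac12w_0F(\theta s)-2F(2a/w_0)$.

If $X$ missed an interval $(0,s)$, the third case would have $a=0$, and every case would give a strict improvement. So zero is an accumulation point of $X$, which proves (a).

**Step 3: Rates.** Let $f(0)>0$, so that $F(t)=\Theta(t)$ near zero. For a large constant $R$, Step 2 shows that any menu missing $(s/R,s)$ loses $\Omega(s^2)$. A menu with $K$ points misses one of the intervals $(s_0R^{-r-1},s_0R^{-r})$ with $0\le r\le K$, while $X$ misses none of them. Both $\mathrm{Loss}_K$ and $a_K$ are therefore at least $e^{-O(K)}$.

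For a small $z>0$, Lemma 2 applies with a common $M$ to all the windows $[v^{r+1}z,v^rz]$, $r\ge0$. Hence $a_K\le e^{-\Omega(K)}$. The menu $\{a_1,\dots,a_K\}$ differs from $X$ only for demands below $a_K$, so $\mathrm{Loss}_K\le F(a_K)\le e^{-\Omega(K)}$. ∎

## 4. Worst-Case Loss from Small Menus

The constants in Theorem 1 depend on how quickly the density varies. We now remove this dependence for two agents. Let $\mathcal L_K(\alpha,\bar v)$ be the supremum of the first-stage $\mathrm{Loss}_K$ over all instances $(B,F_1,F_2)$ of Section 2 with $\alpha_1=\alpha$ and $V_2(B)\le\bar v$.

**Theorem 2.** *Let $n=2$ and $\bar v\in(0,1)$. The following hold as $K\to\infty$, with constants that depend only on $\alpha$ and $\bar v$.*

*(a) If $\alpha<1$, then $\mathcal L_K(\alpha,\bar v)=\Theta(1/K)$.*

*(b) If $\alpha>1$, then*
$$\mathcal L_K(\alpha,\bar v)=\exp\left(-\Theta\left(\frac{\log^2K}{\log\log K}\right)\right).$$

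In these instances $B<1$. The function $w$ is concave and strictly decreasing on $[0,B]$, continuously differentiable on $[0,B)$, and zero at $B$. We use three ways of thinning a menu $X$.

1. Deleting all points below some $a\in X\cap[0,\epsilon B]$ costs at most $\epsilon$. The affected demands yield $w(a)$, and $w(a)\ge(1-\epsilon)v$ by concavity.
2. Deleting all points above some $a\in X\cap[(1-\epsilon)B,B]$ costs at most $\epsilon$. Fill rates fall by at most $\epsilon$, and continuation values do not fall.
3. Deleting all interior points of a span $I=[p,q]$ costs at most
$$\operatorname{size}(I):=(F_1(q)-F_1(p))\,(w(p)-w(q)).$$

*Proof of Theorem 2(a).* Cut $[\epsilon B,B]$ into $O(1/\epsilon)$ windows on which $w$ varies by at most $\epsilon$. Applying operations 1 and 3 to an optimal menu leaves $O(1/\epsilon)$ points and costs at most $2\epsilon$.

For the lower bound, take uniform demands and a fixed $B>0$ with $V_2(B)\le\bar v$. Then $-w'\ge\log(1/B)$. Let $Y$ be a best menu with at most $K$ points, and compare it with the cap $[0,C]$, where $C=\max Y$.

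On a gap $(a,a')$ of length $g$, the menu $Y$ earns at most $g(\theta w(a)+(1-\theta)w(a'))$. By concavity, the cap earns at least $g(w(a)+w(a'))/2$. The difference is at least $(\tfrac12-\theta)\log(1/B)\,g^2$, and the same bound holds on $[0,\min Y]$. Summing over these at most $K$ intervals gives a loss of $\Omega(C^2/K)$. Finally, $C$ is bounded away from zero because $\mathbb E[\beta(C,d_1)]\ge J(Y)\ge J(\{B/2\})>0$. ∎

### 4.1. Upper Bound for Large Overage Penalties

On a span where $w$ is almost linear, the planner almost minimizes the expected allocation. The next lemma shows that a stationary, nearly optimal menu for that problem has few parts that are both long and likely.

**Lemma 3.** *Fix $\alpha>1$, and let $\sigma>0$ be sufficiently small in terms of $\alpha$. Let $\mu$ be an atomless measure on $[0,1]$ of mass at most $2$. Let $X=\{0=a_0<\dots<a_N=1\}$, with $N\ge2$ and cutoffs $\tau_j=\tau(a_j,a_{j+1})$. Assume that:*

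*(i) there are $\lambda_0,\dots,\lambda_{N-1}\ge0$ with $\mu((\tau_{j-1},\tau_j])=\theta\lambda_{j-1}+(1-\theta)\lambda_j$ for $0<j<N$;*

*(ii) $\int x_X\,d\mu\le\int x_Y\,d\mu+\sigma^3$ for every finite $Y\subseteq[0,1]$ containing $0$ and $1$.*

*Let $0=b_0<\dots<b_M$ be points of $X$ such that each block $[b_{r-1},b_r]$ has length at least $\sigma$ and mass at least $\sigma$. Then $M=O(\log^4(1/\sigma))$, with a constant that depends only on $\alpha$.*

The proof tracks the saving from restarting the menu at a point $y$ in place of $a_j$. Reflecting a point across a cutoff, so that the cutoff is preserved, stretches distances by $\alpha$. Near-optimality keeps the reflected points close to $a_j$. An exponential potential then turns the stretching into geometric growth of the saving, which cannot continue for long.

*Proof.* Write $L=\log(1/\sigma)$ and $\delta=\sigma^2/2$.

**Step 1: The savings functions.** Let $P(y)=\mu((y,1])$. For $y\le1$ define
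$$\Psi(y)=\inf\sum_{i=0}^{m-1}(z_{i+1}-z_i)\,P(\tau(z_i,z_{i+1})),$$
where the infimum is over finite chains $y=z_0<\dots<z_m=1$. For a chain $Y$ starting at zero, the sum equals $\int x_Y\,d\mu$.

Set $Q_j=P(\tau_j)+(1-\theta)\lambda_j$ for $j<N$, and $Q_j=P(\tau_{j-1})-\theta\lambda_{j-1}$ for $j>0$. The two definitions agree by (i). They give
$$Q_j-Q_{j+1}=\lambda_j,\qquad \alpha Q_j+Q_{j+1}=(1+\alpha)P(\tau_j).$$
Define
$$h_j(y)=\sum_{i=j}^{N-1}(a_{i+1}-a_i)P(\tau_i)-Q_j(y-a_j)-\Psi(y).$$
For $s\ge0$, arguments at most $1$, and a constant $C_1=C_1(\alpha)$, we have
$$h_j(y)=h_{j+1}(y)+\lambda_j(\tau_j-y),\tag{1}$$
$$h_j(\tau_j-\alpha s)\ge h_{j+1}(\tau_j+s),\tag{2}$$
$$0\le h_j(a_j)\le\sigma^3,\tag{3}$$
$$h_j(y-s)\ge h_j(y)-C_1s,\qquad h_j\le C_1\text{ on }[0,1].\tag{4}$$

Equation (1) follows from the identities for $Q_j$. For (2), the points $\tau_j-\alpha s$ and $\tau_j+s$ have cutoff $\tau_j$, so
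$$\Psi(\tau_j-\alpha s)\le\Psi(\tau_j+s)+(1+\alpha)sP(\tau_j).$$
For (3), the tail of $X$ is an admissible chain from $a_j$, and (ii) bounds the gain from replacing it. For (4), we have $0\le\Psi(y-s)\le\Psi(y)+2s$, and (i) gives $\lambda_j\le2(1+\alpha)$.

**Step 2: Anchored points stay close.** Call a point or set *anchored at $j$* if $h_j\ge-\delta$ on the smallest interval containing it and $a_j$. If $y$ is anchored at $j$, then $[y,a_j]$ cannot contain four consecutive blocks.

Suppose it does, and let $a_i$ be the left endpoint of the first. By (1) and (3),
$$\sum_{l=i}^{j-1}\lambda_l(\tau_l-a_i)=h_i(a_i)-h_j(a_i)\le\sigma^3+\delta<\sigma^2.$$
By (i), the $\lambda_l$ of the gaps in the last three blocks sum to at least the mass of the third block, which is at least $\sigma$. Each of these gaps has $\tau_l-a_i\ge\sigma$. This contradicts the display.

**Step 3: Reduction to a growth claim.** Let $\nu(j)$ be the number of blocks contained in $[0,a_j]$. Set $\tau_N=1$ and $R=\lceil4L/\log\frac{3+\alpha}4\rceil$.

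> **Claim.** Suppose that $y_0\le\tau_k$ is anchored at $k$, that $G:=h_k(y_0)\ge0$, and that $\nu(k)\ge5R+4$. Let $\gamma=(G+\delta)/(16RL)$. Then for some $j\le k$ with $\nu(j)\ge\nu(k)-5R$, there is a point $y\in[0,\tau_j]$ anchored at $j$ with $h_j(y)\ge G+\gamma$.

Apply the claim repeatedly, starting from $k=N$, $y_0=1$, and $G=0$. Each application passes at most $5R$ blocks and multiplies $G+\delta$ by at least $1+1/(16RL)$. By (4), there can be only $O(RL^2)$ applications. Hence $M=O(R^2L^2)=O(L^4)$. It remains to prove the claim.

**Step 4: A sequence of anchored intervals.** Let $\Delta=4L\gamma$ and $I_k=[y_0-\sigma^3,y_0]$. For $j=k-1,k-2,\dots$, define the reflection
$$I_j'=\{\tau_j-\alpha s:\ s\ge0,\ \tau_j+s\in I_{j+1}\}.$$
We obtain $I_j$ by one of two moves.

- *Jump.* If $\tau_j<\min I_{j+1}$, set $I_j=I_j'$.
- *Fold.* Otherwise, take $I_{j+1}\cup I_j'$ and discard the points $y$ with $\sum_{i=j}^{N-1}\lambda_i(y-\tau_i)^+>\Delta$.

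The discarded points form an upper segment above $\tau_j$, and they never return. So each $I_j$ is an interval with $\min I_j\le\tau_j$. By (1), the value of $h$ at a point falls by at most $\Delta$ while that point remains in the intervals. By (2), a reflected point enters with at least the value of its source.

Group the moves into *rounds*. A round that starts from the interval $[p,q]$ ends with the first move for which $\tau_j<p$. All its earlier moves are folds, and they reflect only points of $[p,q]$. The infimum of $h$ on the current interval therefore falls by at most $2\Delta$ per round. During the first $R$ rounds, (4) gives
$$h_j\ge G-C_1\sigma^3-2R\Delta=\tfrac12(G-\delta)-C_1\sigma^3\ge-\delta\quad\text{on }I_j.\tag{5}$$

Each of these intervals $I_j$ is anchored at $j$. For $I_k$, this follows from (5) and the assumption on $y_0$. For the induction step, let $H$ be the convex hull of $I_{j+1}\cup\{a_{j+1}\}$. The part of $H$ below $\tau_j$ and the reflection of the part above it together form an interval. This interval contains $a_j$ and $\min I_j$, and $h_j\ge-\delta$ on it by (1) and (2). Together with (5), this shows that $I_j$ is anchored.

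Step 2 now gives $\min I_j>b_{\nu(j)-4}$ whenever $\nu(j)\ge4$. A round that starts with $\nu\ge5$ therefore ends, and it lowers $\nu$ by at most five. Thus all $R$ rounds can be completed, and their intervals lie in $[0,1]$.

**Step 5: The potential grows.** Suppose that $h_j<G+\gamma$ on $I_j$ throughout these rounds. Define
$$\phi_j=\exp\big((h_j-G)/\gamma\big),\qquad Z_j=\int_{I_j}\phi_j(y)\,dy.$$
Then $Z_j\le3$. Also $Z_k\ge\sigma^3/2$, by (4) and $\gamma\ge\delta/(16RL)$.

Consider a point $y$ discarded at move $j$. It belonged to $I_i$, where $i>j$ is the smallest index with $y\le\tau_i$. By (1), $h_j(y)<h_i(y)-\Delta$, so $\phi_j(y)\le3\sigma^4$. The total potential discarded is therefore at most $E:=3\sigma^4$.

A jump gives $Z_j\ge\alpha Z_{j+1}$ by (2). For a fold, let $D_j\ge0$ be the integral of $\phi_{j+1}-\phi_j$ over the part of $I_{j+1}$ above $\tau_j$. Integrating over the $s\ge0$ with $\tau_j+s\in I_{j+1}$, and using (1) and (2), we get
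$$
\begin{aligned}
\int_{I_j'}(\phi_j-\phi_{j+1})
&=\alpha\int\phi_j(\tau_j-\alpha s)\big(1-e^{-\alpha\lambda_js/\gamma}\big)\,ds\\
&\ge\alpha\int\phi_{j+1}(\tau_j+s)\big(1-e^{-\lambda_js/\gamma}\big)\,ds=\alpha D_j.
\end{aligned}
$$
Since $\phi_j\ge\phi_{j+1}$ below $\tau_j$, a fold raises the potential by at least $(\alpha-1)D_j$ before points are discarded.

Consider a round that starts from $[p,q]$ with potential $Z$ and ends with potential $Z'$. If it ends in a jump, then $Z'\ge\alpha(Z-E)$. Otherwise, let $D$ be the sum of its $D_j$, and let $W$ be the potential left on $[p,q]$ at its end. Then
$$Z'\ge Z+(\alpha-1)D-E,\qquad W\ge Z-D-E,\qquad Z'\ge(1+\alpha)W.$$
The last inequality holds because the surviving part of $[p,q]$ lies above the final cutoff, and its reflection carries potential at least $\alpha W$. Separating the cases $W\ge Z/2$ and $W<Z/2$, we find that every round satisfies
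$$Z'\ge\tfrac{1+\alpha}2Z-\alpha E.$$

For small $\sigma$, each round thus multiplies the potential by at least $(3+\alpha)/4$. After $R$ rounds the potential is at least $1/(2\sigma)>3$, a contradiction.

So $h_j(y)\ge G+\gamma$ for some $j$ and some $y\in I_j$. Take the first such $j$ in the construction. If $j=k$, then $y\le\tau_k$. If $j<k$ and $y>\tau_j$, then $y\in I_{j+1}$ and $h_{j+1}(y)\ge h_j(y)$, contrary to the choice of $j$. Hence $y\le\tau_j$, which proves the claim. ∎

*Proof of the upper bound in Theorem 2(b).* For large $K$, set
$$\sigma=K^{-1/12},\qquad\eta=\sigma^3/3,\qquad t=\Big\lfloor\frac{\log K}{10\log\log K}\Big\rfloor,\qquad\epsilon=(3\sigma)^t.$$
Let $X$ be a best menu with at most $m$ points. We thin $X$ to $K$ points and then let $m\to\infty$.

**Step 1: Initial spans.** Write $c=v-w$. By convexity, $c'\le1/(\epsilon B)$ on $[\epsilon B,(1-\epsilon)B]$. Cut this interval into $O(\eta^{-1}\log(1/\epsilon))$ windows, on each of which either $c'\le\epsilon/B$ or $\max c'\le(1+\eta)\min c'$. In each window that meets $X$, take the span between the extreme points of $X$.

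The spans of the first kind have total size at most $\epsilon$. Those of the second kind have total size at most $1$.

**Step 2: Splitting a span.** Let $I$ be a span in a window of the second kind, with $\operatorname{size}(I)>2\,\mathrm{Loss}_m/\eta$. We cover $X\cap I$ by $O(\log^4K)$ spans of total size at most $3\sigma\operatorname{size}(I)$. If $I$ has no interior menu point, its two endpoints suffice.

Otherwise, rescale $I$ to $[0,1]$ and the demand distribution on it to a probability measure $\mu$. Normalize $c$ so that $c(0)=0$ and $\min c'=1$. In these units, $X\cap I$ minimizes $\int c(x_Y)\,d\mu$ to within $\eta$, over finite menus $Y$ containing both endpoints. Each interior point $a_j$ also satisfies the first-order condition
$$c'(a_j)\,\mu((\tau_{j-1},\tau_j])=\theta\lambda_{j-1}+(1-\theta)\lambda_j,\qquad\lambda_j:=\mu'(\tau_j)\big(c(a_{j+1})-c(a_j)\big),$$
where $\mu'$ is the density of $\mu$.

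Define $\tilde\mu$ by $d\tilde\mu=c'(x_X(d))\,d\mu$. It satisfies condition (i) of Lemma 3. For every $Y$, both $\int x_Y\,d\tilde\mu$ and $\int c(x_Y)\,d\mu$ exceed $\int x_Y\,d\mu$ by an amount in $[0,\eta]$. So $\tilde\mu$ satisfies condition (ii), with error $3\eta=\sigma^3$.

Starting from $b_0=0$, let $b_r$ be the first menu point for which $[b_{r-1},b_r]$ has length and $\mu$-mass at least $\sigma$. Since $\tilde\mu\ge\mu$, Lemma 3 shows that this stops at some $M=O(\log^4K)$.

Let $b_r^-$ be the menu point preceding $b_r$. The spans $[b_{r-1},b_r^-]$ and $[b_M,1]$ cover the menu, and each has length or mass below $\sigma$. Their total size, relative to $\operatorname{size}(I)$, is at most $2\sigma(1+\eta)\le3\sigma$.

**Step 3: Iteration.** Apply Step 2 recursively to depth $t$, leaving unsplit any span of size at most $2\,\mathrm{Loss}_m/\eta$. For large $K$, the number of resulting spans is at most
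$$O\big(\eta^{-1}\log(1/\epsilon)\big)\,(\log K)^{5t}=O(K^{3/4}\log^2K).$$
Including the spans of the first kind, their total size is at most $2\epsilon+o(1)$ as $m\to\infty$.

Operations 1–3 now leave at most $K$ points, at a cost of at most $4\epsilon+o(1)$. Hence
$$\mathrm{Loss}_K\le4\epsilon=\exp(-\Omega(\log^2K/\log\log K)).\qquad∎$$

### 4.2. Lower Bound for Large Overage Penalties

We construct a menu with nested clusters, each containing about $\log K$ smaller clusters. Small kinks in the continuation value make it costly to move the endpoints of any cluster. We first use atomic distributions and smooth them at the end.

*Proof of the lower bound in Theorem 2(b).* Set
$$B=\frac{\bar v}4,\qquad k=\lceil\log K\rceil,\qquad t=\Big\lceil\frac{\log K}{\log k}\Big\rceil,$$
$$A=2\alpha^2,\qquad\omega=\frac1{3A},\qquad s=\frac{A^{-k}}{2k+2}.$$

**Step 1: Types and targets.** Build a tree of intervals with depths $0,\dots,t-1$ and root $[B/4,B/2]$. For a node with length $\ell$ and right endpoint $r_0$, define
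$$r_j=r_0-\frac{j\ell}{k+1},\qquad l_j=r_j-s\ell\qquad(0\le j\le k).$$
If its depth is below $t-1$, its children are $[l_j,r_j]$ for $1\le j\le k$.

For each $0\le j<k$, the node contributes two demand types. The type $l_j$ has *target* $l_j$, and the type $\tau(r_{j+1},l_j)$ has target $r_{j+1}$. The interval $(r_{j+1},l_j)$ contains no target and has length $g\ge A^ks\ell$.

The number $N$ of these types satisfies $K<N\le4k^t$. Their targets are at least $s^tB/4$ apart.

**Step 2: The distributions.** With probability $B$, let $d_2=B-a$ for a uniformly chosen target $a$. Otherwise let $d_2=1$. Then $b\le V_2(b)\le2B<1/2$ for $b\in[0,B]$. The slopes of $w$ lie in $[-3,-3/4]$, and the slope drops by at least $1/N$ at each target. So for each target $a$ there is $\gamma_a\in[3/4,3]$ with
$$w(a)-w(a+e)\ge\gamma_ae+\frac{|e|}{2N}\qquad\text{whenever }a+e\in[0,B].\tag{6}$$

Add one more type, with target $q=B/2$ and demand $q/w(q)\in(q,1]$. When it receives $q+e$, the planner's payoff is at most $w(q)-\frac34|e|$.

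Let $\rho=\omega^{k+1}/(12N)$, and give a node of depth $r$ the weight $W=\rho^{r+1}$. Its types receive the masses
$$m_{r_{j+1}}=\frac{W\omega^j}{\gamma_{r_{j+1}}},\qquad m_{l_j}=\frac{\alpha W\omega^j}{\gamma_{l_j}},$$
indexed by their targets. These masses lie in $[\rho^{t+1},1/N]$. Give the extra type mass $1$, and obtain $F_1$ by dividing by the total mass, which is at most $2$.

Let $X^*$ be the menu of all targets, including $q$. Under $X^*$, each type chooses its target $a$, and the planner's payoff is $w(a)$.

**Step 3: An inequality for each node.** Take any menu $Y$, with arbitrary tie-breaking. Let $a+e_a$ be the point chosen by the type with target $a$. For a fixed node, write
$$u_j=e_{r_j},\qquad z_j=e_{l_j},\qquad\xi_j=u_{j+1}+\alpha z_j.$$
We claim that
$$\sum_{j=0}^{k-1}\omega^j\xi_j\ge-3A|u_0|.\tag{7}$$

Let $U_j=|u_j|+s\ell$. The type $l_j$ could choose $r_j+u_j$, so $|z_j|\le\alpha U_j$. It follows that
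$$U_{j+1}\le|\xi_j|+AU_j.$$
The type $\tau(r_{j+1},l_j)$ could choose $l_j+z_j$, and its allocation is at least its utility. This gives $u_{j+1}\ge\min\{g+z_j,-\alpha z_j\}$. The negative part of $\xi_j$ therefore satisfies $\xi_j^-\le(AU_j-g)^+$.

Unrolling the recursion for $U_j$ and using $g\ge A^ks\ell$, we obtain
$$\xi_j^-\le A^{j+1}|u_0|+\sum_{i<j}A^{j-i}|\xi_i|.$$
Since $A\omega=1/3$, this yields
$$\sum_j\omega^j\xi_j^-\le\tfrac32A|u_0|+\tfrac12\sum_j\omega^j|\xi_j|.$$
Now (7) follows from $\xi_j=|\xi_j|-2\xi_j^-$.

**Step 4: Summing over the tree.** In the sums below, $a$ ranges over the $N$ targets from Step 1. By (6), the unnormalized loss of $Y$ relative to $X^*$ is at least
$$\frac34|e_q|+\sum_{\text{nodes}}W\sum_j\omega^j\xi_j+\frac1{2N}\sum_am_a|e_a|.$$
Apply (7) to each node. The root contributes at least $-3A\rho|e_q|$, which the first term covers. Every other node has its own target $a$ as right endpoint, and the choice of $\rho$ gives $3AW\le m_a/(4N)$. The loss is therefore at least $\frac1{4N}\sum_am_a|e_a|$.

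If $|Y|\le K<N$, two types choose the same point, so $\sum_a|e_a|\ge s^tB/4$. After normalization,
$$J(X^*)-J(Y)\ge\frac{\rho^{t+1}s^tB}{32N}=\exp\big(-O(tk+t^2\log k)\big)=\exp\left(-O\left(\frac{\log^2K}{\log\log K}\right)\right).$$

**Step 5: Smoothing.** Replace each atom $d$ of either distribution by a continuous density on $[d-\varsigma,d]$. Mix the result with the uniform distribution, giving the latter weight $\varsigma$. These distributions satisfy the assumptions of Section 2.

As $\varsigma\to0$, the function $V_2$ converges uniformly on $[0,B]$, so eventually $V_2(B)\le\bar v$. The value of $X^*$ converges to its atomic value, because demands just below each atom choose that atom's target.

Along a subsequence, the best menus with at most $K$ points converge to a menu $Y$ with $|Y|\le K$. Any limit of choices made by demands approaching an atom is a best response of that atom in $Y$. Step 4 allows arbitrary tie-breaking, so its bound holds in the limit and bounds the supremum $\mathcal L_K(\alpha,\bar v)$ from below. ∎

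## 5. Conclusion

When surplus costs agents more than shortage and the budget cannot cover all possible future demand, discrete pack sizes are exactly optimal before the last stage, even without any handling cost. If the demand density is positive at zero, logarithmically many sizes suffice at that stage on each instance. For two agents under scarcity, the worst-case number of sizes needed for a loss of $\epsilon$ falls from linear to subpolynomial in $1/\epsilon$ as the overage penalty crosses one.

We have not determined the worst-case rate at $\alpha=1$. The worst case with three or more agents also remains open, since our upper bound uses concavity of the continuation value.
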